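# Convergence sets of a splitting method for monotone operators and bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the possible sets of constant controls $(a,r,t)$, one weight and two step sizes, for which the splitting method of Hao, Liu and Cho converges from every starting point in a separable infinite-dimensional Hilbert space. If its three underlying problems have a common solution, the sets of norm convergence are exactly the inverse images of $G_\delta$ sets under $(a,r,t)\mapsto\frac{1-a}{a}(r,t)$. All of them occur for iterations whose only nonlinear ingredient is the projection onto the positive cone of $\ell^2$. If no common solution is required, the sets of weak and norm convergence are an arbitrary $F_\sigma$ set and an arbitrary $F_{\sigma\delta}$ subset of it. In particular, norm convergence at exactly the irrational weights is compatible with a common solution. Norm convergence at exactly the rational weights also occurs, but only without one.

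**Keywords:** Splitting method, monotone operator, bifunction, norm convergence, Borel class.

**2020 MSC:** 47J25, 47H05, 47H09, 54H05.

## 1. Introduction and Preliminaries

Splitting methods treat a problem involving several monotone operators one operator at a time. In infinite dimensions, they usually come with a weak convergence theorem valid for a whole range of controls. Hao, Liu and Cho [14] proved such a theorem for a method that combines a fixed point problem, a monotone inclusion and an equilibrium problem. Norm convergence can fail for iterations of this kind, as shown by Genel and Lindenstrauss [12], Güler [13], Hundal [15], and Bauschke, Matoušková and Reich [6]. Bauschke and Tung [7, 8] recently gave simpler examples. Positive results are known for linear or odd mappings [3, 4].

These works exhibit iterations that fail, or classes of iterations that never fail. We ask a different question: *for one fixed problem, what can the set of successful controls look like?* It is natural for the method of [14], whose weight balances different problems against each other. We answer it completely for constant controls in separable infinite-dimensional spaces, both with a common solution (Theorem 2.1) and without that assumption (Theorem 2.4). We know of no published description of these sets.

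Let $H$ be a real Hilbert space, and fix $\alpha,\kappa>0$. A mapping $A$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. By *data* on $H$ we mean:

- a nonempty closed convex set $C\subset H$ and a nonexpansive mapping $S:C\to C$;
- an $\alpha$-inverse-strongly monotone $A:C\to H$ and a $\kappa$-inverse-strongly monotone $M:C\to H$;
- a maximal monotone operator $B$ with domain in $C$, whose resolvent is $J_r=(I+rB)^{-1}$;
- a bifunction $F:C\times C\to\mathbb R$ satisfying, for all $x,y,z\in C$:

(R1) $F(x,x)=0$;

(R2) $F(x,y)+F(y,x)\le0$;

(R3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;

(R4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $z\in C$, put $A_Fz=\{v\in H:F(z,y)\ge\langle v,y-z\rangle\ \forall y\in C\}$. This operator is monotone by (R2), and the zeros of $M+A_F$ are the solutions of the generalized equilibrium problem of [14]. The set of common solutions is
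$$\Omega=Fix(S)\cap(A+B)^{-1}(0)\cap(M+A_F)^{-1}(0).$$

**Lemma 1.1** ([9, 11])**.** *For $t>0$ and $x\in H$, there is a unique $z\in C$ such that $tF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_t:x\mapsto z$ is firmly nonexpansive.*

Thus $T_t=(I+tA_F)^{-1}$. Let $\Lambda=(0,1)\times(0,2\alpha)\times(0,2\kappa)$. With a constant control $c=(a,r,t)\in\Lambda$, the method of [14] is
$$x_{n+1}=W_cx_n,\qquad W_c=aS+(1-a)J_r(I-rA)T_t(I-tM).\tag{1.1}$$
Its *convergence sets* are
$$\begin{aligned}\mathcal W&=\{c\in\Lambda:\{W_c^nx\}\text{ converges weakly for every }x\in C\},\\ \mathcal N&=\{c\in\Lambda:\{W_c^nx\}\text{ converges in norm for every }x\in C\}.\end{aligned}$$
We omit the summable errors allowed in [14], since they change neither set; see [1, Proposition 9]. By [14, Theorem 2.1], $\mathcal W=\Lambda$ whenever $\Omega\ne\emptyset$. Define
$$\rho:\Lambda\to(0,\infty)^2,\qquad\rho(a,r,t)=\frac{1-a}{a}\,(r,t).$$

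A mapping is *averaged* if it equals $(1-\theta)I+\theta R$ with $0<\theta<1$ and $R$ nonexpansive.

**Lemma 1.2** ([10, 16])**.** *If an averaged mapping $W:C\to C$ has a bounded orbit, then it has a fixed point, and every orbit converges weakly to a fixed point.*

The four factors in the second term of (1.1) are averaged. Hence so is their composition [5], and so is $W_c$. Moreover, $(c,x)\mapsto W_cx$ is continuous, because $\|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|$ and likewise for $T_t$.

When $0\in\Omega$, we use the monotone operators
$$G_1=I-S,\quad G_2=A-A0,\quad G_3=B+A0,\quad G_4=M-M0,\quad G_5=A_F+M0.$$
Each satisfies $0\in G_i0$.

**Lemma 1.3.** *Let $0\in\Omega$, $c=(a,r,t)\in\Lambda$, $\rho(c)=(\rho_1,\rho_2)$ and $\omega=(1,\rho_1,\rho_1,\rho_2,\rho_2)$. Let $X:[0,\infty)\to C$ be the piecewise affine curve through an orbit of $W_c$, with $X((n-1)a)=x_n$. There are step functions $\xi_i,v_i$ such that $v_i\in G_i\xi_i$ and $X'=-\sum_{i=1}^5\omega_iv_i$ almost everywhere, and such that*
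$$d=\sum_{i=1}^5\big(\|v_i\|^2+\langle v_i,\xi_i\rangle+\|X-\xi_i\|^2\big)$$
*satisfies*
$$\int_0^\infty d(s)\,ds\le K_c\big(\|x_1\|^2-\lim_n\|x_n\|^2\big).$$
*Here $K_c$ depends only on $c,\alpha,\kappa$. Furthermore, $Fix(W_c)=\Omega$.*

*Proof.* For $x\in C$, put $z=T_t(x-tMx)$, $y=J_r(z-rAz)$, $(\xi_1,\dots,\xi_5)=(x,z,y,x,z)$, and
$$v_1=G_1x,\quad v_2=G_2z,\quad v_3=\frac{z-y}r-v_2,\quad v_4=G_4x,\quad v_5=\frac{x-z}t-v_4.$$
Then $v_i\in G_i\xi_i$, $\langle v_i,\xi_i\rangle\ge0$ and $W_cx=x-a\sum_i\omega_iv_i$. The number $\Delta=\|x\|^2-\|W_cx\|^2$ equals
$$a(\|x\|^2-\|Sx\|^2)+(1-a)(\|x\|^2-\|y\|^2)+a(1-a)\|Sx-y\|^2.$$
Take squared norms in $x-tv_4=z+tv_5$ and $z-rv_2=y+rv_3$. Since $\kappa\|v_4\|^2\le\langle v_4,x\rangle$ and $\alpha\|v_2\|^2\le\langle v_2,z\rangle$, we get
$$\begin{aligned}\|x\|^2-\|z\|^2&\ge t(2-t/\kappa)\langle v_4,x\rangle+2t\langle v_5,z\rangle+t^2\|v_5\|^2,\\ \|z\|^2-\|y\|^2&\ge r(2-r/\alpha)\langle v_2,z\rangle+2r\langle v_3,y\rangle+r^2\|v_3\|^2.\end{aligned}$$
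Hence $\|v_i\|^2+\langle v_i,\xi_i\rangle$ is at most a constant times $\Delta$ for $i\ge2$. The same follows for $i=1$ from
$$v_1=(x-y)+(y-Sx),\qquad2\langle v_1,x\rangle=\|x\|^2-\|Sx\|^2+\|v_1\|^2.$$
On $[(n-1)a,na)$, use these vectors with $x=x_n$. Each $X-\xi_i$ is a combination of $v_1,\dots,v_5$ with bounded coefficients, so summing over $n$ gives the estimate.

If $W_cx=x$, then $\Delta=0$, all $v_i$ vanish, and $x\in\Omega$. The reverse inclusion is clear. □

For a closed square $Q=\{\rho\in\mathbb R^2:\|\rho-q\|_\infty\le\delta\}$ with center $q$ and radius $\delta$, let $2Q$ be the concentric square of radius $2\delta$.

**Lemma 1.4.** *Let $\Gamma\subset(0,\infty)^2$ be a $G_\delta$ set. There are squares $Q_j$, $j\ge1$, with centers $q_j$ and radii $\delta_j$, such that:*

(a) *$\|q_j\|_\infty\le2^j$ and $2^{-j}\le\delta_j\le1$;*

(b) *each point of $\Gamma$ lies in $Q_j$ for infinitely many $j$;*

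(c) *each point of $(0,\infty)^2\setminus\Gamma$ lies in $2Q_j$ for only finitely many $j$.*

*Proof.* Write $\Gamma=\bigcap_mU_m$ with decreasing open sets $U_m\subset(0,\infty)^2$. We use a Whitney covering of each $U_m$. Let $\psi=\min\{1,\operatorname{dist}_\infty(\cdot,\mathbb R^2\setminus U_m)\}$. For each $k\ge0$, tile the plane by squares of radius $2^{-k-4}$, and keep those meeting $\{2^{-k-1}<\psi\le2^{-k}\}$. The kept squares cover $U_m$. On their doubles we have $2^{-k-2}<\psi<2^{-k+1}$. So the doubles lie in $U_m$, and each point lies in only finitely many of them.

Listing these squares for all $m$, with repetitions, gives (b) and (c). To obtain (a) and an infinite list, insert sufficiently many copies of the square with center $(-1,-1)$ and radius $1/2$. □

The sequence in the last lemma is taken from Bauschke and Tung [7].

**Lemma 1.5.** *There are distinct vectors $w_k$ in the closed unit ball of $\ell^2$ such that $w_k\rightharpoonup0$, $\inf_k\|w_k\|>0$, and $\langle w_k-w_{k+1},w_i\rangle\le0$ for $i>k$, with equality for $i=k+1$.*

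*Proof.* The curve $u(s)=e^{-s^2}\big(\sqrt{2^i/i!}\,s^i\big)_{i\ge0}$ satisfies $\langle u(s),u(s')\rangle=e^{-(s-s')^2}$ and tends weakly to zero. Put $s_k=\sum_{i<k}1/i$ and $w_k=\exp(-\sum_{i<k}i^{-2})\,u(s_k)$. With $\delta=s_i-s_{k+1}\ge0$, the inner product in question is a positive multiple of $e^{-(\delta+1/k)^2}-e^{-\delta^2-1/k^2}$. □

## 2. Main results

We write $P$ for the positive cone of $\ell^2$ and $x^+$ for the projection of $x$ onto $P$.

**Theorem 2.1.** *Let $H$ be separable and infinite-dimensional, and let $N\subset\Lambda$. The following are equivalent.*

(i) *There are data on $H$ with $\Omega\neq\emptyset$ and $\mathcal N=N$.*

(ii) *$N=\rho^{-1}(\Gamma)$ for some $G_\delta$ set $\Gamma\subset(0,\infty)^2$.*

*If* (ii) *holds and $H$ is identified with $\ell^2$, the data can be chosen so that $C=H$, $\Omega=\{0\}$, $S$ is orthogonal, $A$ and $M$ are compact and linear, and* (1.1) *reads*
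$$x_{n+1}=aSx_n+(1-a)\big[(I-rA)(I-tM)x_n\big]^+.\tag{2.1}$$
*For these data there is a dense $G_\delta$ set $U\subset H$ such that $\inf_n\|x_n\|>0$ for every $x_1\in U$ and every $c\in\Lambda\setminus N$.*

The substance of the theorem is the construction for (ii)⇒(i). Step 1 below is an auxiliary comparison of two evolutions, in the tradition of [1, 13]. Moving a vector from one coordinate direction to the next at ever slower speeds is an idea of Baillon [2] and Hundal [15]. Here the vector must pass through gates that are opened or closed by the control.

*Proof.* Steps 1 and 2 prove (i)⇒(ii). Steps 3–5 prove the remaining assertions.

**Step 1.** *Membership in $\mathcal N$ depends only on $\rho(c)$.*

Let $\rho(c)=\rho(\tilde c)$ and $c\notin\mathcal N$. By Lemmas 1.2 and 1.3, some orbit $\{x_n\}$ of $W_c$ converges weakly, but not in norm, to a point of $\Omega$. Translate this point to $0$. Then $\|x_n\|\downarrow\lambda>0$.

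Apply Lemma 1.3 to the orbit of $W_c$ starting at $x_m$, and to the orbit of $W_{\tilde c}$ starting at $\theta x_m\in C$, where $0<\theta<1$. Mark the objects belonging to the second orbit by tildes. Both have the same $\omega$; put $\bar\omega=\max_i\omega_i$. Monotonicity gives
$$\langle v_i,\tilde\xi_i\rangle+\langle\tilde v_i,\xi_i\rangle\le\langle v_i,\xi_i\rangle+\langle\tilde v_i,\tilde\xi_i\rangle.$$
Therefore
$$-\langle X,\tilde X\rangle'=\sum_i\omega_i\big(\langle v_i,\tilde X\rangle+\langle\tilde v_i,X\rangle\big)\le\bar\omega(d+\tilde d).$$
Integrating, we obtain
$$\langle X(s),\tilde X(s)\rangle\ge\theta(1-\bar\omega K_{\tilde c}\theta)\|x_m\|^2-\bar\omega K_c(\|x_m\|^2-\lambda^2).$$
Choose $\theta$ small and then $m$ large, so that the right side is positive. Since $X(s)\rightharpoonup0$, the curve $\tilde X$ cannot converge in norm. Thus $\tilde c\notin\mathcal N$.

**Step 2.** *The Borel class.*

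The distance from an orbit to each point of $\Omega$ is nonincreasing. Hence the orbit converges in norm if and only if $\inf_n\operatorname{dist}(W_c^nx,\Omega)=0$. This infimum is $1$-Lipschitz in $x$. For a countable dense set $C^*\subset C$, it follows that
$$\mathcal N=\bigcap_{x\in C^*}\bigcap_{k\ge1}\bigcup_{n\ge1}\{c:\operatorname{dist}(W_c^nx,\Omega)<1/k\},$$
which is a $G_\delta$ set. The mapping $\rho$ has the continuous right inverse
$$(\rho_1,\rho_2)\mapsto\Big(\frac\mu{1+\mu},\mu\rho_1,\mu\rho_2\Big),\qquad\mu=\Big(1+\frac{\rho_1}\alpha+\frac{\rho_2}\kappa\Big)^{-1}.$$
Let $\Gamma$ be the inverse image of $\mathcal N$ under this right inverse. It is a $G_\delta$ set, and $\mathcal N=\rho^{-1}(\Gamma)$ by Step 1.

**Step 3.** *Construction of the data.*

Assume (ii), and take the squares of Lemma 1.4. Group the coordinates of $\ell^2$ as
$$H=\mathbb Re_1\oplus H_1\oplus\mathbb Re_2\oplus H_2\oplus\cdots,\qquad H_j=\mathbb R^4.$$
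Let $b_j=(1,1,1,1)\in H_j$ and $b_0=0$. For $\rho\in\mathbb R^2$, define the $j$th gate by
$$g_j(\rho)=\delta_j^{-1}\big(\rho_1-q_{j1},\ q_{j1}-\rho_1,\ \rho_2-q_{j2},\ q_{j2}-\rho_2\big)-b_j\in H_j.$$
Then
$$g_j(q_j)=-b_j,\qquad-g_j(\rho)\in P\ \text{ if }\rho\in Q_j,\qquad\|g_j(\rho)^+\|\ge1\ \text{ if }\rho\notin2Q_j.\tag{2.2}$$
Write $(u\wedge v)x=\langle x,u\rangle v-\langle x,v\rangle u$ and $\sigma_k=2^{-k^2}$. Put $R_1=0$ and
$$R_{2j}=\sigma_{2j}\,e_j\wedge g_j(\rho),\qquad R_{2j+1}=\sigma_{2j+1}\,b_j\wedge e_{j+1}.$$
Each $R_k$ is affine in $\rho$. By Lemma 1.4(a), its three coefficient operators have norms $O(2^k\sigma_k)$. Consequently
$$L(\rho):=\sum_kR_k=L_0+\rho_1L_1+\rho_2L_2,$$
where $L_0,L_1,L_2$ are compact and skew-adjoint. The $e_j$-coordinate and the $H_j$-component of $L(\rho)x$ are, respectively,
$$\begin{aligned}&\sigma_{2j-1}\langle x,b_{j-1}\rangle-\sigma_{2j}\langle x,g_j(\rho)\rangle,\\ &\sigma_{2j}\langle x,e_j\rangle g_j(\rho)-\sigma_{2j+1}\langle x,e_{j+1}\rangle b_j.\end{aligned}\tag{2.3}$$

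Let $C=H$ and $F=0$, let $B$ be the normal cone operator of $P$, and set
$$S=I+L_0(I-\tfrac12L_0)^{-1},\quad A=-L_1(I-\alpha L_1)^{-1},\quad M=-L_2(I-\kappa L_2)^{-1}.$$
If $L$ is bounded and skew-adjoint, $\beta>0$ and $v=-L(I-\beta L)^{-1}\xi$, then
$$v=-L(\xi-\beta v),\qquad\langle v,\xi\rangle=\beta\|v\|^2.\tag{2.4}$$
So $A$ and $M$ are inverse-strongly monotone with the required constants. The operator $S$ is a Cayley transform, hence orthogonal, and (1.1) becomes (2.1).

Clearly $0\in\Omega$. If $x\in\Omega$, then $x\in P$, $Sx=x$, $Mx=0$ and $\langle Ax,x\rangle=0$. By (2.4), $L_0x=L_1x=L_2x=0$. Taking $\rho=q_j$ in (2.3) gives $\langle x,b_j\rangle=\langle x,e_j\rangle=0$ for all $j$. Thus $\Omega=\{0\}$, and every orbit converges weakly to $0$.

Now fix $c\in\Lambda$, and write $\rho=\rho(c)$ and $\rho_0=1$. Apply Lemma 1.3 to an arbitrary orbit. Put
$$y=\xi_3,\quad\nu=-\rho_1v_3,\quad u_0=\xi_1-\tfrac12v_1,\quad u_1=\xi_2-\alpha v_2,\quad u_2=\xi_4-\kappa v_4.$$
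The vectors $y$ and $\nu$ belong to $P$ and have disjoint supports, and the proof of Lemma 1.3 shows that $\|y\|\le\|x_1\|$. By (2.4), $(v_1,v_2,v_4)=-(L_0u_0,L_1u_1,L_2u_2)$. Since $v_5=0$, we obtain
$$X'=L(\rho)y+\nu+\sum_{i=0}^2\rho_iL_i(u_i-y),\tag{2.5}$$
$$\|X'\|+\|X-y\|+\sum_{i=0}^2\big(\|u_i-y\|+\|L_iy\|\big)\le K\sqrt d.\tag{2.6}$$
From now on, $K$ denotes constants depending only on the data and $c$.

**Step 4.** *If $\rho\in\Gamma$, every orbit converges in norm.*

Choose $j$ with $\rho\in Q_j$, and let $\Pi_j$ be the orthogonal projection onto $H_j\oplus\mathbb Re_{j+1}\oplus H_{j+1}\oplus\cdots$. We first show that
$$\|L\Pi_jy\|\le\|Ly\|\qquad\text{for }y\in P\text{ and }L\in\{L_1,L_2,L(q_j)\}.\tag{2.7}$$
The supports of $L(I-\Pi_j)y$ and $L\Pi_jy$ can overlap only in $\mathbb Re_j\oplus H_j$. In each line of (2.3), the first term comes from $(I-\Pi_j)y$ and the second from $\Pi_jy$. For $L_1$ and $L_2$, one of the two terms is absent. For $L(q_j)$, they have the same sign in every coordinate. So $\langle L(I-\Pi_j)y,L\Pi_jy\rangle\ge0$, which proves (2.7).

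We have $L_0=L(q_j)-q_{j1}L_1-q_{j2}L_2$ and $\|q_j\|_\infty\le\|\rho\|_\infty+1$. Hence (2.6) and (2.7) give $\|L_i\Pi_jy\|\le K\sqrt d$ for $i=0,1,2$, uniformly in these $j$. Also, $\langle\nu,\Pi_jy\rangle=0$, while skew-adjointness and (2.2) yield
$$\langle L(\rho)y,\Pi_jy\rangle=\sigma_{2j}\langle y,e_j\rangle\langle g_j(\rho),y\rangle\le0.$$
It follows from (2.5) that
$$\tfrac12\big(\|\Pi_jX\|^2\big)'\le\langle X',\Pi_j(X-y)\rangle-\sum_{i=0}^2\rho_i\langle u_i-y,L_i\Pi_jy\rangle\le Kd.$$
Since $X(s)\rightharpoonup0$ and $I-\Pi_j$ has finite rank, we get, for every $s_0$,
$$\limsup_{s\to\infty}\|X(s)\|^2\le\|\Pi_jX(s_0)\|^2+K\int_{s_0}^\infty d(s)\,ds.$$
Let $j\to\infty$ through the indices supplied by Lemma 1.4(b), and then let $s_0\to\infty$. This gives $x_n\to0$.

**Step 5.** *If $\rho\notin\Gamma$, norm convergence fails on a fixed dense $G_\delta$ set.*

Write $g_j=g_j(\rho)$. By Lemma 1.4(c) and (2.2), there is $j_0$ such that $\|g_j^+\|\ge1$ for $j\ge j_0$. For such $j$, put $f_j=g_j^+/\|g_j^+\|$. We join $e_j$ to $f_j$, and $f_j$ to $e_{j+1}$, by Lipschitz arcs $Z$ of unit vectors in $P$.

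*Arc $2j$.* Let $Z(s)=\cos(\mu s)e_j+\sin(\mu s)f_j$, where $\mu=\sigma_{2j}\|g_j^+\|$ and $0\le s\le\pi/(2\mu)$. Then
$$\begin{aligned}Z'-R_{2j}Z&=\sigma_{2j}\cos(\mu s)(g_j^+-g_j)\in P,\\ -R_{2j-1}Z&=\sigma_{2j-1}\cos(\mu s)b_{j-1}\in P.\end{aligned}$$

*Arc $2j+1$.* Let $Z=(f_j-\tau b_j)^++\zeta e_{j+1}$, where
$$\tau'=\sigma_{2j+1}\zeta,\qquad\zeta'=\sigma_{2j+1}\langle b_j,(f_j-\tau b_j)^+\rangle,\qquad\tau(0)=\zeta(0)=0.$$
Differentiation shows that $\|Z\|^2$ stays equal to $1$. Thus $\zeta'\ge\sigma_{2j+1}\sqrt{1-\zeta^2}$, so $Z$ reaches $e_{j+1}$ within time $\pi/(2\sigma_{2j+1})$. We stop it there. Almost everywhere, $Z'-R_{2j+1}Z$ equals $\sigma_{2j+1}\zeta$ in those coordinates of $H_j$ where $Z$ vanishes, and equals $0$ in all other coordinates. So it belongs to $P$. Also
$$-R_{2j}Z=\sigma_{2j}\langle Z,g_j\rangle e_j\in P,$$
because the $H_j$-component of $Z$ is supported where $g_j$ is positive.

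Arc $k$ therefore lasts at most $2/\sigma_k$. Only $R_{k-1},R_k,R_{k+1}$ and their coefficient operators act nontrivially on it. Hence, along arc $k$,
$$Z'-L(\rho)Z+R_{k+1}Z\in P,\qquad\|Z'\|+\sum_{i=0}^2\|L_iZ\|\le K2^k\sigma_{k-1}.\tag{2.8}$$

Fix $j\ge j_0$ and concatenate the arcs $k\ge2j$. Their speeds are uniformly bounded and their endpoints are orthonormal. So this defines $Z$ on all of $[0,\infty)$, with $Z(0)=e_j$. Using (2.5), (2.6), (2.8), skew-adjointness and $y,\nu,Z\in P$, we find on arc $k$ that
$$\begin{aligned}\langle X,Z\rangle'&=\langle y,Z'-L(\rho)Z\rangle+\langle\nu,Z\rangle+\langle X-y,Z'\rangle-\sum_{i=0}^2\rho_i\langle u_i-y,L_iZ\rangle\\ &\ge-K2^k\sigma_{k+1}\|x_1\|-K2^k\sigma_{k-1}\sqrt d.\end{aligned}$$
By Lemma 1.3 and the Cauchy–Schwarz inequality, the loss along any part of this arc is at most
$$K\|x_1\|\Big(\frac{2^k\sigma_{k+1}}{\sigma_k}+\frac{2^k\sigma_{k-1}}{\sqrt{\sigma_k}}\Big)=K\|x_1\|\big(2^{-k-1}+2^{-k^2/2+3k-1}\big).$$
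This is $O(2^{-k})\|x_1\|$. Summing over $k\ge2j$ gives
$$\|X(s)\|\ge\langle X(s),Z(s)\rangle\ge\langle x_1,e_j\rangle-K4^{-j}\|x_1\|\qquad(s\ge0,\ j\ge j_0).\tag{2.9}$$
Let
$$U=\bigcap_m\bigcup_{j\ge m}\{x\in H:\langle x,e_j\rangle>2^{-j}\}.$$
Each union is open and dense, so $U$ is a dense $G_\delta$ set, and it does not depend on $c$. For $x_1\in U$, the right side of (2.9) is positive for some $j\ge j_0$. Thus $\inf_n\|x_n\|>0$, although $x_n\rightharpoonup0$. Together with Step 4, this shows that $\mathcal N=\rho^{-1}(\Gamma)$. □

Our first corollary concerns the weight alone.

**Corollary 2.2.** *Let $H$ be separable and infinite-dimensional, and fix $r\in(0,2\alpha)$ and $t\in(0,2\kappa)$. A set $G\subset(0,1)$ equals $\{a:(a,r,t)\in\mathcal N\}$ for some data on $H$ with $\Omega\ne\emptyset$ if and only if $G$ is a $G_\delta$ set. In particular, $G$ can consist of one weight, of all weights but one, or of the irrational weights. It cannot consist of the rational weights.*

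*Proof.* The mapping $a\mapsto\rho(a,r,t)$ is a homeomorphism onto a relatively closed ray in $(0,\infty)^2$, so Theorem 2.1 applies. The last assertion follows from Baire's theorem. □

Without separability, the topological restriction disappears.

**Corollary 2.3.** *A set $N\subset\Lambda$ equals $\mathcal N$ for some data with $\Omega\neq\emptyset$ on some Hilbert space if and only if $N=\rho^{-1}(\Gamma)$ for some subset $\Gamma$ of $(0,\infty)^2$.*

*Proof.* Step 1 did not use separability. For the converse, we may assume $\Gamma\ne(0,\infty)^2$. For each $\gamma\in(0,\infty)^2\setminus\Gamma$, take the data of Theorem 2.1 for the open set $(0,\infty)^2\setminus\{\gamma\}$, and form their Hilbert direct sum. The norms of the components of an orbit are nonincreasing. By dominated convergence, the orbit tends to $0$ in norm if and only if every component does. □

We now drop the assumption $\Omega\ne\emptyset$. By a theorem of Hahn and Sierpiński (see [17]), the convergence sets of sequences of continuous real functions are exactly the $F_{\sigma\delta}$ sets. The iteration (1.1) turns out to have the same freedom. The construction uses the bifunction of a saddle problem [9] and, again, Baillon's separation of time scales [2].

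**Theorem 2.4.** *Let $H$ be separable and infinite-dimensional, and let $E,N\subset\Lambda$. There are data on $H$ with $\mathcal W=E$ and $\mathcal N=N$ if and only if $E$ is an $F_\sigma$ set, $N$ is an $F_{\sigma\delta}$ set, and $N\subset E$. The data can be chosen so that $A=M=0$ and each of the three problems has a solution.*

*Proof.* Take $x_0\in C$ and a countable dense set $C^*\subset C$. The starting points whose orbits are Cauchy form a closed set. Together with Lemma 1.2, this gives
$$\begin{aligned}\mathcal W&=\bigcup_m\bigcap_n\{c:\|W_c^nx_0\|\le m\},\\ \mathcal N&=\bigcap_{x\in C^*}\bigcap_k\bigcup_m\bigcap_{n\ge m}\{c:\|W_c^nx-W_c^mx\|\le1/k\}.\end{aligned}$$
The conditions are therefore necessary. We prove sufficiency in four steps.

**Step 1.** *Construction of the data.*

Put $N_0=E$, and write $N=\bigcap_{m\ge1}N_m$ with $F_\sigma$ sets $N_m\subset\Lambda$. The mapping
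$$\chi(a,r,t)=\Big(\frac a{1+t},\ \frac{(1-a)r}{a+t+r+rt},\ \frac t{1+t}\Big)$$
is continuous and injective on $\Lambda$, and omits the point $o=(0,0,1)$. Each $N_m$ is $\sigma$-compact. Hence, for $m\ge0$, there are compact sets $D_{m,1}\subset D_{m,2}\subset\cdots$ containing $o$ whose union is $\chi(N_m)\cup\{o\}$.

Every compact subset of $\mathbb R^3$ is the zero set of a nonnegative $C^2$ function that is bounded together with its first two derivatives. Taking successive products of such functions and rescaling, we obtain $\phi_{m,k}\ge0$ with zero set $D_{m,k}$ and
$$\phi_{m,k+1}\le2^{-k}\phi_{m,k},\qquad\phi_{m,k},\ |\nabla\phi_{m,k}|,\ \|\nabla^2\phi_{m,k}\|\le4^{-m-k}.\tag{2.10}$$
With $w_k$ from Lemma 1.5, define on $\ell^2$
$$\eta_k=\frac{w_k-w_{k+1}}{\|w_k-w_{k+1}\|},\qquad h_k=\langle\cdot,\eta_k\rangle^+.$$

Identify $H$ with $\mathbb R^3\oplus\mathbb R\oplus\bigoplus_{m\ge1}\ell^2$, and write its points as $(p,y)$ with $y=(y^0,y^1,\dots)$. Let $C$ be given by $y^0\ge0$ and $\|y^m\|\le1$ for $m\ge1$. On $C$, put
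$$f(p,y)=\sum_{k\ge1}\phi_{0,k}(p)(k-y^0)^++\sum_{m,k\ge1}\phi_{m,k}(p)h_k(y^m),$$
$$\Phi(p,y)=f(p,y)-\tfrac12|p-o|^2.$$
By (2.10), $\|\nabla_p^2f\|\le\sum_{m\ge0}\sum_{k\ge1}k4^{-m-k}=16/27$. Thus $\Phi$ is continuous, concave in $p$ and convex in $y$. Consequently
$$F\big((p,y),(p',y')\big)=\Phi(p,y')-\Phi(p',y)$$
satisfies (R1)–(R4).

Let $A=M=0$ and $S(p,y)=((1,0,0),y)$. Let $B$ be the subdifferential of the function that equals $\frac12(p_2-1)^2$ on $\{(p,y)\in C:p_1=p_3=0\}$ and $+\infty$ elsewhere. Then $S$ has a fixed point and $B$ has a zero. Since $f\ge0$ and $f(o,\cdot)=0$, the point $(o,0)$ is a saddle point of $\Phi$, so it solves the equilibrium problem.

By Lemma 1.1, the point $(\hat p,\hat y)=T_t(p,y)$ is characterized by
$$\begin{aligned}(1+t)\hat p&=p+to+t\nabla_pf(\hat p,\hat y),\\ \hat y&=\operatorname*{argmin}_{y':\,(\hat p,y')\in C}\big\{tf(\hat p,y')+\tfrac12\|y'-y\|^2\big\}.\end{aligned}\tag{2.11}$$
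In this notation,
$$W_c(p,y)=\Big(\Big(a,\ (1-a)\frac{\hat p_2+r}{1+r},\ 0\Big),\ ay+(1-a)\hat y\Big).\tag{2.12}$$

**Step 2.** *$\mathcal W=E$.*

If $(p,y)$ is a fixed point, then $\hat y=y$, so $y$ minimizes $f(\hat p,\cdot)$. The infimum of this function is $0$, as one sees by taking $y^m=0$ for $m\ge1$ and letting $y^0\to\infty$. Hence $f(\hat p,y)=0$, and $\nabla_pf(\hat p,y)=0$ because $f\ge0$. Solving (2.11) and (2.12) now gives $\hat p=\chi(c)$. For $k>y^0$, we conclude that $\phi_{0,k}(\chi(c))=0$. Thus $c\in E$.

Conversely, suppose that $\chi(c)\in D_{0,k}$. Put $p^*=(1+t)\chi(c)-to$, $y^*=(k,0,0,\dots)$ and $x^*=(p^*,y^*)$. Then $f(\chi(c),y^*)=0$, so $T_tx^*=(\chi(c),y^*)$ and $W_cx^*=x^*$. Lemma 1.2 gives $\mathcal W=E$.

For the rest of the proof, let $c\in E$. Write an orbit as $x_n=(p_n,y_n)$, and let $T_tx_n=(\hat p_n,\hat y_n)$. The form of $S$ and the firm nonexpansiveness of $T_t$ give
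$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-a|p_n-p^*|^2-(1-a)\big|(p_n-p^*)-(\hat p_n-\chi(c))\big|^2.$$
Therefore
$$\sum_n|\hat p_n-\chi(c)|^2<\infty.\tag{2.13}$$
For a given $m\ge1$, put $\gamma_{n,k}=t\phi_{m,k}(\hat p_n)$. Then
$$y_{n+1}^m=V_ny_n^m,\qquad V_n=aI+(1-a)\operatorname{prox}_{\sum_k\gamma_{n,k}h_k},$$
where $\operatorname{prox}_g=(I+\partial g)^{-1}$. The ball constraint can be omitted because this proximal mapping is nonexpansive and fixes $0$. For the same reason, $\|y_n^m\|\le\|y_1^m\|$.

For Lipschitz convex functions $g$ and $h$, we have $\operatorname{prox}_{g+h}u=\operatorname{prox}_g(u-v)$ for a subgradient $v$ of $h$. Hence
$$\|\operatorname{prox}_{g+h}u-\operatorname{prox}_gu\|\le\operatorname{Lip}(h).\tag{2.14}$$

**Step 3.** *If $c\in N$, then $c\in\mathcal N$.*

Fix $m\ge1$, and choose $k$ with $\phi_{m,k}(\chi(c))=0$. The gradient of $\phi_{m,k}$ also vanishes there. By Taylor's formula, (2.10) and (2.13),
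$$\sum_n\sum_{i\ge k}\gamma_{n,i}\le2\sum_n\gamma_{n,k}\le t\sum_n|\hat p_n-\chi(c)|^2<\infty.$$
The proximal mapping of $\sum_{i<k}\gamma_{n,i}h_i$ moves points only along $\operatorname{span}\{\eta_1,\dots,\eta_{k-1}\}$. By (2.14), the component of $y_n^m$ orthogonal to this finite-dimensional space has summable increments. Since $y_n^m$ converges weakly, it converges in norm.

The finite-dimensional components $p_n$ and $y_n^0$ also converge. The bounds $\|y_n^m\|\le\|y_1^m\|$ and dominated convergence now give norm convergence of $x_n$.

**Step 4.** *If $c\in E\setminus N$, then $c\notin\mathcal N$.*

Choose $m\ge1$ with $c\notin N_m$. Put $\lambda=\inf_k\|w_k\|$, and take $k_0$ such that
$$\sum_{k\ge k_0}(2+2t)2^{-k}\le\lambda/2.$$
Start at a point of $C$ with $y_1^m=w_{k_0}$. By (2.13), $\lim_n\gamma_{n,k}>0$ for every $k$.

We define a comparison sequence $\bar y_n$ in stages $k=k_0,k_0+1,\dots$, beginning with $\bar y_1=w_{k_0}$. Stage $k$ starts at $w_k$, and during it $\bar y_n=w_{k+1}+s_n\eta_k$ lies on the segment $[w_{k+1},w_k]$. The rule is as follows.

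- If $s_n>\gamma_{n,k}$, put $s_{n+1}=s_n-(1-a)\gamma_{n,k}$.
- Otherwise, put $\bar y_{n+1}=w_{k+1}$ and begin the next stage.

Every stage ends, because $\lim_n\gamma_{n,k}>0$.

By Lemma 1.5, the functions $h_i$ with $i<k$ attain their minimum $0$ throughout this segment, and $h_k(\bar y_n)=s_n$. In the first case, the proximal mapping of $\sum_{i\le k}\gamma_{n,i}h_i$ therefore sends $\bar y_n$ to $\bar y_n-\gamma_{n,k}\eta_k$. By (2.10) and (2.14),
$$\|\bar y_{n+1}-V_n\bar y_n\|\le(1-a)\sum_{i>k}\gamma_{n,i}\le2^{1-k}(s_n-s_{n+1}).$$
Over the stage, these errors total at most $2^{1-k}\|w_k-w_{k+1}\|\le2^{1-k}$. In the second case, $w_{k+1}$ minimizes $h_1,\dots,h_k$, so
$$\|\bar y_{n+1}-V_n\bar y_n\|\le\|w_{k+1}-V_nw_{k+1}\|+s_n\le2\gamma_{n,k}\le2t\,2^{-k}.$$

Since each $V_n$ is nonexpansive, $\|y_n^m-\bar y_n\|\le\lambda/2$ for all $n$. The sequence $\bar y_n$ visits every $w_k$ with $k\ge k_0$. A norm limit $u$ of $y_n^m$ would thus satisfy $\limsup_k\|u-w_k\|\le\lambda/2$. But $w_k\rightharpoonup0$ implies $\liminf_k\|u-w_k\|^2\ge\|u\|^2+\lambda^2$, a contradiction.

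Since $\mathcal N\subset\mathcal W=E$, Steps 3 and 4 give $\mathcal N=N$. □

**Corollary 2.5.** *On $\ell^2$ there are data for which* (1.1) *converges weakly for every constant control and every starting point, and converges in norm from every starting point exactly when the weight $a$ is rational. All such data have $\Omega=\emptyset$.*

*Proof.* Apply Theorem 2.4 with $E=\Lambda$ and $N=\{(a,r,t)\in\Lambda:a\in\mathbb Q\}$. The last assertion follows from Corollary 2.2. □

## References

[1] F. Álvarez, J. Peypouquet, *Asymptotic almost-equivalence of abstract evolution systems*, arXiv:0904.2157.

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), 369–376.

[3] J.-B. Baillon, R. E. Bruck, S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4** (1978), 1–9.

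[4] S. Bartz, H. H. Bauschke, Y. Gao, *Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv:2512.22817.

[5] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] H. H. Bauschke, E. Matoušková, S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56** (2004), 715–738.

[7] H. H. Bauschke, T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[8] H. H. Bauschke, T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829.

[9] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[10] F. E. Browder, W. V. Petryshyn, *The solution by iteration of nonlinear functional equations in Banach spaces*, Bull. Amer. Math. Soc., **72** (1966), 571–575.

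[11] P. L. Combettes, S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), 117–136.

[12] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[13] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[14] Y. Hao, Z. Liu, S. Y. Cho, *Splitting methods for monotone operators and bifunctions*, J. Nonlinear Sci. Appl., **9** (2016), 3939–3947.

[15] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[16] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[17] W. Sierpiński, *Sur l'ensemble des points de convergence d'une suite de fonctions continues*, Fund. Math., **2** (1921), 41–49.
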